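# Level Shattering: The Optimal Uniform Generalization Bound for Ordered SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Ordered SGD (Kawaguchi and Lu, 2020) trains on the $q$ largest losses in each mini-batch of size $s$. Its generalization theorem bounds the expected loss by the ordered training loss plus a slack built from the Rademacher complexity. We determine how small this slack can be. The answer is governed by the level dimension $V(\gamma)$, the number of points that the losses shatter with gap $\gamma$ around one common level. For $q\le s/2$ and every dimension profile, the optimal distribution-free slack is, up to absolute constants,
$$
\frac1n\int_0^1 V(\gamma)\ln\frac{en}{V(\gamma)}\,d\gamma+\frac{\ln(1/\delta)}n,
$$
with $V(\gamma)$ and $\ln(1/\delta)$ capped at $n$. We also prove a lower bound for each individual loss class, which matches up to logarithms and holds for every reweighting of the training losses. It follows that ordering reduces the sample size needed for slack $\varepsilon$ by at most a factor $\tilde O(1/\varepsilon)$, and we show that a factor of order $1/\varepsilon$ is attained. For norm-bounded logistic regression and SVM in dimension $d$, the optimal slack is $\tilde\Theta(\sqrt{\min\{d,n\}}/n)$.

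## 1 Introduction

Mini-batch SGD minimizes the average training loss. Ordered SGD discards all but the $q$ largest losses of each mini-batch, and Kawaguchi and Lu (2020) showed that it minimizes a rank-weighted loss $L_q$. They support this objective with a uniform bound: with high probability, every model has expected loss at most $L_q$ plus a slack.

Since $L_q$ is larger than the average loss, it should need less slack. Their bound includes a negative term for this purpose, but that term vanishes as soon as one model has constant loss, as the zero classifier does. The remaining slack is at least the classical one and grows with $s/q$. This leaves open how much ordering helps.

Variance-based bounds give a partial answer, because $L_q$ exceeds the average by at least a multiple of the empirical variance. They give a slack of $\tilde O(d/n)$ for classes of pseudo-dimension $d$. We show that the rates obtained in this way are polynomially suboptimal, already for linear models. We also show that neither Rademacher complexity nor covering numbers determine the optimal slack.

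Our contributions are: i) a generalization bound for $L_q$ in terms of the level dimension (Sections 3 and 4), ii) a lower bound that matches it up to absolute constants for every dimension profile when $q\le s/2$ (Section 5), iii) a nearly matching lower bound for every loss class, which limits the possible gain from ordering (Section 5), and iv) optimal rates for several concrete classes (Section 6).

## 2 Ordered Empirical Risk

Let $Z_1,\dots,Z_n$ be iid samples from a distribution $P$. We identify a model with its loss function $f$, which maps a sample $z=(x,y)$ to $[0,1]$, and write $\mathcal F$ for the nonempty class of these functions. The expected and average losses are $Pf$ and $P_nf=\frac1n\sum_i f(Z_i)$. We make the usual measurability assumptions. The letters $c,C$ denote positive absolute constants.

For $1\le q\le s\le n$, the objective of ordered SGD without a regularizer is
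$$
L_q(f)=\mathbb E_S\Big[\max_{Q\subseteq S,\ |Q|=q}\ \frac1q\sum_{i\in Q}f(Z_i)\Big],
$$
where $S$ is a uniformly random $s$-element subset of $[n]=\{1,\dots,n\}$. It satisfies
$$
P_nf\le L_q(f)\le\max_i f(Z_i). \tag{1}
$$
Theorem 3 of Kawaguchi and Lu (2020) gives, with probability at least $1-\delta$ and for all $f\in\mathcal F$,
$$
Pf\le L_q(f)+2\mathfrak R_n+\frac sq\sqrt{\frac{\ln(1/\delta)}{2n}}-\mathcal Q_n. \tag{2}
$$
Here $\mathfrak R_n=\mathbb E\sup_f\frac1n\sum_i\xi_if(Z_i)$ is the Rademacher complexity, with independent uniform signs $\xi_i$, and $\mathcal Q_n=\mathbb E\inf_f(L_q(f)-P_nf)$. We study the best bound of this form.

**Definition 1.** The *optimal slack* $\Gamma_n^{s,q}(\mathcal F,\delta)$ is the infimum of all $\varepsilon\ge0$ such that, for every $P$, with probability at least $1-\delta$,
$$
Pf\le L_q(f)+\varepsilon\quad\text{for all }f\in\mathcal F .
$$

## 3 Level Dimension

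Consider $2n$ equally likely points, each with a baseline loss, and a class that can raise the loss by a small amount $\gamma$ on any subset. The model that raises it exactly on the unseen points makes the average training loss too optimistic by about $\gamma/2$ or more, whatever the baselines are.

For the ordered loss, the baselines matter. If they are equal, all training losses coincide and ordering changes nothing. If they are widely spread, $L_q$ exceeds the average by much more than $\gamma$, and no slack is needed. This suggests counting only points that are shattered around a common level.

**Definition 2.** Points $z_1,\dots,z_d$ are *$\gamma$-shattered at level $r$* if for every $A\subseteq[d]$ there is $f_A\in\mathcal F$ with
$$
f_A(z_i)\le r\quad(i\in A),\qquad f_A(z_i)\ge r+\gamma\quad(i\notin A).
$$
The *level dimension* $V(\gamma)\in\{0,1,\dots,\infty\}$ is the supremum of such $d$ over all levels.

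Up to the normalization of $\gamma$, this is the $V_\gamma$-dimension of Alon et al. (1997). Allowing each point its own level gives the fat-shattering dimension $\operatorname{fat}(\gamma)$. Grouping the levels into intervals of length $\gamma/2$ shows that, for $0<\gamma\le1$,
$$
V(\gamma)\le\operatorname{fat}(\gamma)\le\frac3\gamma V(\gamma/2). \tag{3}
$$

Let $h(0)=0$, $h(u)=u\ln(e/u)$ for $0<u\le1$, and $h(u)=1$ for $1\le u\le\infty$. This function is nondecreasing and concave, so $h(Ku)\le Kh(u)$ for $K\ge1$. Our bounds use
$$
\mathcal I_n(V)=\int_0^1h\Big(\frac{V(\gamma)}n\Big)d\gamma,
\qquad
\Lambda_n=\sup_{\gamma>0}\ \gamma\min\Big\{1,\frac{V(\gamma)}n\Big\}.
$$

## 4 Generalization Bound

We first state the upper bound. The proofs of all results are in Appendix A.

**Theorem 1.** *Let $q<s$, $\lambda=\min\{1,(s-q)/q\}$ and $0<\delta<1$. For every class $\mathcal F$,*
$$
\Gamma_n^{s,q}(\mathcal F,\delta)\le
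2\int_0^1h\Big(\frac{7V(\lambda x/56)}{\lambda n}\Big)dx
+\frac{14}{\lambda n}\Big(\ln\frac1\delta+2\ln\frac{153}\lambda\Big).
$$
*The first term is at most $784\lambda^{-2}\mathcal I_n(V)$. In particular, if $q\le s/2$ and $\delta\le1/2$, then*
$$
\Gamma_n^{s,q}(\mathcal F,\delta)\le C\Big(\mathcal I_n(V)+\frac{\ln(1/\delta)}n\Big). \tag{4}
$$

No convexity or noise condition is required. Compared with (2), the confidence term has lost both the square root and the factor $s/q$.

The proof uses one event for all pairs with $q\le s/2$. Within that range, $s$ and $q$ may therefore be chosen from the data. This covers the values $q=\lfloor s/2\rfloor,\dots,\lfloor s/16\rfloor$ that Kawaguchi and Lu select according to training accuracy.

## 5 Lower Bounds

This section asks whether the integral in (4) can be improved, whether particular classes admit much smaller slack, and how much ordering can gain over averaging. Both lower bounds are proved against the maximal training loss, so by (1) they hold for every $(s,q)$.

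**Theorem 2.** *Let $v:(0,1]\to\{0,1,\dots,\infty\}$ be nonincreasing. There is a class $\mathcal F_v$ with $V\le v$ such that, for all $1\le q\le s\le n$ and $0<\delta\le1/2$,*
$$
\Gamma_n^{s,q}(\mathcal F_v,\delta)\ge c\Big(\mathcal I_n(v)+\min\Big\{1,\frac{\ln(1/\delta)}n\Big\}\Big).
$$
*Hence, for $q\le s/2$, the supremum of the optimal slack over all classes with $V\le v$ equals the expression in parentheses, up to absolute constants.*

The models that witness Theorem 2 have zero loss on every training sample. Restricting the bound to minimizers of $L_q$ would therefore not improve it.

The next theorem makes no choice of class.

**Theorem 3.** *Let $\mathcal F$ be any class with $\Lambda_n\ge400/n$. There is a finitely supported $P$ such that, with probability at least $3/4$, some $f\in\mathcal F$ satisfies*
$$
Pf\ge\max_i f(Z_i)+c\Lambda_n .
$$

Shattering alone does not give this conclusion. A function that is low on the training samples may be far below the level on a few of them, and this can cancel its excess on the unseen points. The proof shows that, at a scale nearly attaining $\Lambda_n$, such values can be eliminated while keeping a quarter of the shattered points.

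**Corollary 1.** *For every class $\mathcal F$, every $q\le s/2$ and $0<\delta\le1/2$,*
$$
c\Big(\Lambda_n-\frac{400}n\Big)\le\Gamma_n^{s,q}(\mathcal F,\delta)\le C\Big(\Lambda_n\ln^2\frac e{\Lambda_n}+\frac{\ln(1/\delta)}n\Big).
$$

Thus, for every class, keeping the larger of two losses ($s=2$, $q=1$) needs nearly the same slack as using the maximum over the whole training set. The squared logarithm is necessary in general, by Theorem 2 with $v(\gamma)=\lfloor B/\gamma\rfloor$ and $1\le B\le n$.

Theorem 3 also limits any improvement of the Rademacher term in (2).

**Corollary 2.** *Suppose that $\Gamma_n^{s,q}(\mathcal F,1/2)\le\varepsilon$ for some $(s,q)$, where $1/n\le\varepsilon\le1$. Then, for every distribution and every sample size $N$,*
$$
\mathfrak R_N\le C\Big(\varepsilon+\sqrt{\frac{n\varepsilon\ln^3(e/\varepsilon)}N}\Big).
$$

Taking $N=n$ shows that, up to logarithms and an additive $1/n$, the worst-case Rademacher term can at best be replaced by its square. Taking $N=\lceil n\varepsilon^{-1}\ln^3(e/\varepsilon)\rceil$ and using (2) with $q=s$ shows that the average loss reaches slack $O(\varepsilon)$ with $N$ samples at constant confidence. Ordering therefore saves at most a factor $\tilde O(1/\varepsilon)$ in sample size.

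## 6 Examples

Here $q\le s/2$, the value $\delta\le1/2$ is fixed, and $\Gamma$ denotes the optimal slack. The calculations are in Appendix A.5.

**Logistic regression and SVM.** Take $f_\theta(x,y)=\varphi(y\langle\theta,x\rangle)$, with $\theta$ and $x$ in the unit ball of $\mathbb R^d$, $y=\pm1$, and $\varphi$ equal to half the logistic or hinge loss. If $k=\min\{d,n\}$ exceeds an absolute constant, then
$$
\frac{\sqrt k}n\ \lesssim\ \Gamma\ \lesssim\ \frac{\sqrt k}n\ln\frac{en}k. \tag{5}
$$
So the rate $n^{-1/2}$ in (2) is optimal when $d\ge n$, and improves by a factor of about $\sqrt{d/n}$ otherwise.

**Polynomial profiles.** If $V(\gamma)\asymp\gamma^{-p}$ as $\gamma\to0$, with $p>1$, then $\Gamma\asymp n^{-1/p}$ as $n\to\infty$, with no logarithmic factor. An example is
$$
\mathcal B_p=\{f:\ 0\le f(i)\le\tfrac12i^{-1/p}\text{ for }i=1,2,\dots\}.
$$

*Table 1: Distribution-free slack for fixed $s/q$, ignoring logarithms. The third column gives the usual fixed-point rates of localized bounds (Section 7).*

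| Class | Bound (2) | Localized bounds | Optimal slack |
|---|---|---|---|
| Linear, $d\le n$ | $n^{-1/2}$ | $\min\{d/n,\ n^{-1/2}\}$ | $\sqrt d/n$ |
| $\mathcal B_p$, $1<p<2$ | $n^{-1/2}$ | $n^{-2/(2+p)}$ | $n^{-1/p}$ |
| $\mathcal B_p$, $p>2$ | $n^{-1/p}$ | $n^{-1/p}$ | $n^{-1/p}$ |

**Equal complexities, different slacks.** Fix $p>2$ and let $g(i)=(i-2^j)/2^{j+1}$ for $2^j\le i<2^{j+1}$. The classes $\mathcal B_p$ and $g+\mathcal B_p$ are translates. They have the same fat-shattering dimensions, and the same Rademacher complexities and covering numbers under every distribution. Nevertheless,
$$
\Gamma(\mathcal B_p)\asymp n^{-1/p},\qquad \Gamma(g+\mathcal B_p)\asymp n^{-1/(p-1)}. \tag{6}
$$
For $g+\mathcal B_p$, the ordered loss reaches slack $\varepsilon$ with $O(\varepsilon^{-(p-1)})$ samples, whereas the average loss needs $\Omega(\varepsilon^{-p})$. The saving allowed by Corollary 2 is thus attained up to logarithms.

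## 7 Related work and extension

**Bounds for ordered losses.** The closest result is (2). Jin et al. (2026) analyze an ordered objective for data pruning. Lee et al. (2020) and Leqi et al. (2022) prove uniform convergence of risk-sensitive objectives to their population versions at rates of order $n^{-1/2}$. Mhammedi et al. (2020) give PAC-Bayesian bounds that improve when the empirical risk is small. Anderson (1969) and Coppens and Patrinos (2023) use weighted order statistics as upper confidence bounds for the mean of one fixed loss. Our results give the optimal cost of making such a bound uniform over a class.

**Variance-based bounds.** Local Rademacher complexities (Bartlett et al., 2005) and variance penalization (Maurer and Pontil, 2009; Duchi and Namkoong, 2019) trade a variance term for a faster rate. By Lemma 1 below, they apply to $L_q$. That lemma supplies a penalty linear in the deviations of the losses, whereas the variance is quadratic. Using the linear penalty at every scale yields the gains in Table 1.

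**Nets and margin bounds.** For binary losses and the maximal training loss, Theorems 1 and 2 reduce to the $\varepsilon$-net theorem and its known sharpness (Haussler and Welzl, 1987; Komlós et al., 1992). Integrating over level sets is classical (Vapnik, 1998). Bounds comparing two different levels are usually proved with sup-norm covers, at the cost of further logarithms (Bartlett, 1998; Cortes et al., 2021). Lemma 2 avoids covers. The product in its proof is the one used for a single mean in betting confidence bounds (Waudby-Smith and Ramdas, 2024).

**Lower-bound techniques.** Theorem 2 is a multiscale version of the coupon-collector example of Auer and Ortner (2007). Theorem 3 uses a distribution with one heavy point, as in Ehrenfeucht et al. (1989). Its first two steps adapt a combinatorial dichotomy of Kerr and Li (2007), and we prove the version we need.

**Other objectives.** Theorems 2 and 3 apply to every objective bounded by the maximal training loss, including all distributionally robust objectives that reweight the sample. Theorem 1 includes the average top-$k$ loss as the case $s=n$, $q=k<n$.

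## 8 Conclusion

The level dimension determines, up to logarithms, the slack with which the ordered training loss bounds the expected loss. For each dimension profile, the rate is sharp up to absolute constants when $q\le s/2$, and up to constants depending on $q/s$ for every $q<s$.

We have not determined the sharp dependence on $q/s$ as it tends to one. Our optimality statements concern the worst distribution, and (2) can be smaller for a particular one. They also concern the validity of $L_q$ as an upper bound, and do not imply that its minimizer minimizes the expected loss.

# Appendix

## A Proofs

Fix $a<b$. A vector $\sigma\in\{0,1\}^I$ is an *$(a,b)$-pattern* of the points $(w_i)_{i\in I}$ if some $f\in\mathcal F$ has $f(w_i)\le a$ whenever $\sigma_i=0$ and $f(w_i)\ge b$ whenever $\sigma_i=1$. The set of patterns has VC dimension at most $V(b-a)$. By the Sauer–Shelah lemma, it has at most $\sum_{j\le V(b-a)}\binom{|I|}j$ elements.

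We also use the following bound, valid for $0<\tau\le1$ and $v\ge0$:
$$
\sum_{j\le v}\binom nj\tau^j\le\exp\Big(\tau n\,h\Big(\frac v{\tau n}\Big)\Big). \tag{7}
$$
If $x=v/(\tau n)\in(0,1]$, the sum is at most $x^{-v}(1+\tau x)^n\le(e/x)^v$. If $x>1$, it is at most $e^{\tau n}$. If $v=0$, it equals one.

### A.1 Proof of Theorem 1

We first show that ordering adds a mean absolute deviation to the average loss.

**Lemma 1.** *For every $f$,*
$$
L_q(f)\ge P_nf+\frac\lambda2\min_{m\in[0,1]}P_n|f-m| .
$$

*Proof.* For an integer $0\le H\le s$,
$$
\frac{\min\{H,q\}}q-\frac Hs
=\min\Big\{\frac{s-q}q\cdot\frac Hs,\ \frac{s-H}s\Big\}
\ge\lambda\frac{\min\{H,s-H\}}s
\ge\lambda\frac{H(s-H)}{s(s-1)}.
$$
Apply this to $H=|\{i\in S:f(Z_i)>t\}|$ and integrate over $t\in[0,1]$. The left side becomes the top-$q$ mean of the batch minus its mean. The integral of $H(s-H)$ is the sum of $|f(Z_i)-f(Z_j)|$ over unordered pairs in $S$. Averaging over $S$ gives
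$$
L_q(f)-P_nf\ge\frac\lambda{2n(n-1)}\sum_{i,j=1}^n|f(Z_i)-f(Z_j)|
\ge\frac\lambda{2n}\sum_{j=1}^nP_n|f-f(Z_j)| .
$$
Each term of the last sum is at least the minimum in the statement. ∎

The next lemma compares the population at one level with the sample at a lower level.

**Lemma 2.** *Fix $a<b$ and $0<\tau\le1/2$, and let $\psi(u)=u+2\tau u(1-u)$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
$$
P(f\ge b)\le\psi\big(P_n(f>a)\big)+2h\Big(\frac{V(b-a)}{\tau n}\Big)+\frac{2\ln(1/\delta)}{\tau n}.
$$

*Proof.* Write $v=V(b-a)$, and let $Z_1',\dots,Z_n'$ be an independent copy of the sample. For $I\subseteq[n]$ and $\sigma\in\{0,1\}^I$, define $W^\sigma=(W_i^\sigma)_{i\in I}$ by $W_i^\sigma=Z_i$ if $\sigma_i=0$ and $W_i^\sigma=Z_i'$ if $\sigma_i=1$. Expanding the product shows that, for every $f$,
$$
\prod_{i\in I}\Big(\mathbf 1\{f(Z_i)\le a\}+\mathbf 1\{f(Z_i')\ge b\}\Big)
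\le Y_I:=\sum_{\sigma\in\{0,1\}^I}\mathbf 1\{\sigma\text{ is an $(a,b)$-pattern of }W^\sigma\}. \tag{8}
$$
For each fixed $\sigma$, the sequence $W^\sigma$ has the law of $(Z_i)_{i\in I}$. Hence $\mathbb EY_I$ is the expected number of patterns of $(Z_i)_{i\in I}$, which is at most $\sum_{j\le v}\binom{|I|}j$.

Now let $I$ contain each index independently with probability $\tau$, and take the expectation of (8) over $I$ and $Z'$. For every $f$,
$$
\prod_{i=1}^n\Big(1+\tau\big[P(f\ge b)-\mathbf 1\{f(Z_i)>a\}\big]\Big)\le Y:=\mathbb E[Y_I\mid Z_1,\dots,Z_n]. \tag{9}
$$
The variable $Y$ does not depend on $f$, and $\mathbb EY\le\sum_{j\le v}\binom nj\tau^j$. By (7) and Markov's inequality, with probability at least $1-\delta$,
$$
\ln Y\le\tau n\,h\big(v/(\tau n)\big)+\ln(1/\delta).
$$

On this event fix $f$, and put $u=P_n(f>a)$ and $\Delta=P(f\ge b)-u$. We may assume $\Delta>0$. Since $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$, inequality (9) gives
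$$
\frac{\ln Y}n\ge\tau\Delta-\tau^2\big(\Delta^2+u(1-u)\big)\ge\frac{\tau\Delta}2-\tau^2u(1-u).
$$
Combining the last two displays proves the lemma. ∎

*Proof of Theorem 1.* Set $\tau=\lambda/7$. For each $j\ge1$, apply Lemma 2 to each of the $2^j$ dyadic intervals $[a,b]\subseteq[0,1]$ of length $2^{-j}$, with failure probability $\delta4^{-j}$. With probability at least $1-\delta$, for all these intervals and all $f$,
$$
P(f\ge b)\le\psi\big(P_n(f>a)\big)+\zeta(b-a),
\qquad
\zeta(\gamma):=2h\Big(\frac{V(\gamma)}{\tau n}\Big)+\frac2{\tau n}\ln\frac1{\delta\gamma^2}. \tag{10}
$$
Inequality (10) also holds for dyadic intervals of these lengths with $a<0$, because $\psi(1)=1$. The function $\zeta$ is nonincreasing, and $\psi$ is nondecreasing on $[0,1]$.

Work on this event. Fix $f$ and let $m\in[0,1]$ minimize $P_n|f-m|$. For $t\in[0,1]$ with $t\ne m$, the interval $[t-\tau|t-m|,\,t]$ contains a dyadic interval of length greater than $\tau|t-m|/4$. By (10) and monotonicity,
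$$
P(f\ge t)\le\psi\big(P_n(f>t-\tau|t-m|)\big)+\zeta(\tau|t-m|/4). \tag{11}
$$

We integrate (11) over $t\in[0,1]$. For $t>m$, we use $\psi(u)\le(1+2\tau)u$ and
$$
\int_m^1P_n\big(f>m+(1-\tau)(t-m)\big)dt\le\frac{P_n(f-m)_+}{1-\tau}.
$$
For $t<m$, we use $\psi(u)\le1-(1-2\tau)(1-u)$ and
$$
\int_0^mP_n\big(f\le m-(1+\tau)(m-t)\big)dt=\frac{P_n(m-f)_+}{1+\tau}.
$$
Since $\zeta$ is nonincreasing, the integral of the last term of (11) is largest when $m=1/2$. Therefore
$$
\begin{aligned}
Pf&\le m+\frac{1+2\tau}{1-\tau}P_n(f-m)_+-\frac{1-2\tau}{1+\tau}P_n(m-f)_++\int_0^1\zeta(\tau x/8)\,dx\\
&\le P_nf+\frac{3\tau}{1-\tau}P_n|f-m|+\int_0^1\zeta(\tau x/8)\,dx .
\end{aligned}
$$
As $3\tau/(1-\tau)\le\lambda/2$, Lemma 1 bounds the first two terms by $L_q(f)$. The remaining integral is at most the claimed slack, because
$$
\int_0^1\ln\frac{64}{\delta\tau^2x^2}\,dx=\ln\frac1\delta+2\ln\frac{56e}\lambda
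$$
and $56e<153$. Finally, $h(7u/\lambda)\le7h(u)/\lambda$ and the substitution $\gamma=\lambda x/56$ give the bound $784\lambda^{-2}\mathcal I_n(V)$. ∎

### A.2 Proof of Theorem 2

Take the domain $\{1,2,\dots\}\cup\{*\}$. Let $\mathcal F_v$ consist of all $[0,1]$-valued $f$ with $f(*)=1$ such that, for each $\gamma\in(0,1]$, at most $v(\gamma)$ integers $i$ have $f(i)\ge\gamma$. A nonempty $\gamma$-shattered set omits $*$, has level $r\ge0$, and lies in $\{f_\emptyset\ge\gamma\}$. Hence $V\le v$. It suffices to prove the two terms of the lower bound separately.

**The confidence term.** Give $*$ mass $p=1-\delta^{1/(2n)}$, and put the remaining mass on the integer $1$. With probability $\sqrt\delta>\delta$, the sample misses $*$. The indicator of $*$ then has zero training losses and expected loss $p\ge\frac14\min\{1,\ln(1/\delta)/n\}$.

**The integral.** For integers $0\le j\le\log_4n$, take disjoint blocks $B_j$ of $\lceil64n2^{-j}\rceil$ integers. Give each point of $B_j$ mass $p_j=(j+1)/(512n)$. The total mass is at most $\frac14\sum_{j\ge0}(j+1)2^{-j}=1$. Put the remainder on another integer.

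Let $U_j$ be the number of unseen points of $B_j$, and let $\mu_j=\mathbb EU_j$. Since $p_j\le1/2$, we have $(1-p_j)^n\ge e^{-2np_j}\ge2^{-j-1}$, so $\mu_j\ge32n4^{-j}$. The events that two distinct points are unseen are negatively correlated, so $\operatorname{Var}U_j\le\mu_j$. By Chebyshev's inequality,
$$
\Pr(\exists j:\ U_j<\mu_j/2)\le\sum_j\frac4{\mu_j}\le\sum_{j\le\log_4n}\frac{4^j}{8n}\le\frac16 .
$$

Outside this event we can choose distinct unseen points $w_1,\dots,w_n$ with $w_k\in B_j$ whenever $n4^{-j-1}<k\le n4^{-j}$. For such $k$ we have $\ln(en/k)\le3(j+1)$, and thus
$$
P(\{w_k\})\ge\frac{\ln(en/k)}{1536n}.
$$
Let $a_k$ be the length of the interval $\{\gamma\in(0,1]:v(\gamma)\ge k\}$. Define $f(w_k)=a_k/2$, $f(*)=1$, and $f=0$ elsewhere. If $a_k/2\ge\gamma$, then $k\le v(\gamma)$, so $f\in\mathcal F_v$. All training losses of $f$ are zero, and
$$
Pf\ge\frac1{3072n}\sum_{k=1}^na_k\ln\frac{en}k
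=\frac1{3072n}\int_0^1\sum_{k\le\min\{v(\gamma),n\}}\ln\frac{en}k\,d\gamma
\ge\frac{\mathcal I_n(v)}{3072}.
$$
This holds with probability at least $5/6>\delta$.

The matching upper bound follows from (4) and $\Gamma_n^{s,q}\le1$. ∎

### A.3 Proof of Theorem 3

Choose $\gamma\in(0,1]$ such that $d=\min\{n,V(\gamma)\}$ satisfies $\gamma d\ge n\Lambda_n/2$. Then $d\ge200$. Fix points $z_1,\dots,z_d$, a level $r$, and functions $f_A$ as in Definition 2.

Let $\tau=1/200$ and $K=2\cdot10^6$, so that $h(2/K)\le\tau^2$. The definition of $\Lambda_n$ gives $K\gamma\min\{n,V(K\gamma)\}\le2\gamma d$. Since $2d/K<n$, it follows that
$$
V(K\gamma)\le2d/K. \tag{12}
$$
Split each $A\subseteq[d]$ into a deep part and a shallow part:
$$
D(A)=\{i\in A:f_A(z_i)<r-K\gamma\},\qquad M(A)=A\setminus D(A).
$$

**Step 1: deep parts are small on average.** Let $A$ be uniform over the subsets of $[d]$. For $I\subseteq[d]$, let $N_I$ be the number of $(r-K\gamma,r)$-patterns of $(z_i)_{i\in I}$. By the Sauer–Shelah lemma, (7) and (12),
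$$
N_I\le e^{d\,h(2/K)}\le e^{\tau^2d}.
$$
If $I\cap M(A)=\emptyset$, then $f_A$ realizes the pattern whose zero set is $A\cap I$. Each value of $A\cap I$ has probability $2^{-|I|}$, so
$$
N_I\ge2^{|I|}\Pr_A\big(I\cap M(A)=\emptyset\big).
$$
Average over a set $I$ that contains each index independently with probability $\tau$. This gives
$$
e^{\tau^2d}\ge\mathbb E_A\Big[(1-\tau)^{|M(A)|}(1+\tau)^{d-|M(A)|}\Big].
$$
By Jensen's inequality and $\mathbb E|M(A)|=d/2-\mathbb E|D(A)|$,
$$
\tau^2d\ge\frac d2\ln(1-\tau^2)+\mathbb E|D(A)|\,\ln\frac{1+\tau}{1-\tau}
\ge-\tau^2d+2\tau\,\mathbb E|D(A)| .
$$
Thus $\mathbb E|D(A)|\le d/200$, and at least $2^{d-1}$ sets $A$ have $|D(A)|\le d/100$.

**Step 2: fixing the deep part and the highest low point.** By (7), at most $e^{d\,h(1/100)}\le e^{0.06d}$ subsets of $[d]$ have size at most $d/100$. Among the sets from Step 1, discard those with $M(A)=\emptyset$. There are at most $e^{0.06d}$ of them.

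For each remaining $A$, choose an index $i(A)$ maximizing $f_A(z_i)$ over $i\in A$. This index lies in $M(A)$. By the pigeonhole principle, there is a family $\mathcal A$ on which $(D(A),i(A))$ takes one value $(D,i_0)$, with
$$
|\mathcal A|\ge\frac{2^{d-1}-e^{0.06d}}{d\,e^{0.06d}}>e^{0.6d}>e^{d\,h(1/4)}.
$$
The middle inequality uses $d\ge200$. By the Sauer–Shelah lemma and (7), the family $\mathcal A$ shatters a set $T$ with $|T|>d/4$. Every member of $\mathcal A$ contains $D\cup\{i_0\}$, so $T$ is disjoint from that set.

For any $J\subseteq T$, choose $A\in\mathcal A$ with $A\cap T=J$. Then $J\subseteq M(A)$ and $f_A(z_{i_0})\le r$. Hence $f=f_A$ satisfies
$$
\begin{aligned}
-K\gamma\le f(z_i)-f(z_{i_0})&\le0 &&(i\in J),\\
f(z_i)-f(z_{i_0})&\ge\gamma &&(i\in T\setminus J).
\end{aligned} \tag{13}
$$

**Step 3: the distribution.** Give each $z_i$ with $i\in T$ mass $p=1/(8(K+1)n)$, and put the remaining mass on $z_{i_0}$. This is possible because $|T|\le n$.

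Let $J$ be the set of $i\in T$ such that $z_i$ occurs in the sample. Then $\mathbb E|J|\le np|T|$. By Markov's inequality, $(K+1)|J|\le|T|/2$ with probability at least $3/4$. On this event, take $f$ from (13). All its training losses are at most $f(z_{i_0})$, so
$$
Pf-\max_if(Z_i)\ge Pf-f(z_{i_0})\ge p\gamma\big(|T|-(K+1)|J|\big)\ge\frac{p\gamma d}8\ge\frac{\Lambda_n}{128(K+1)}.\qquad∎
$$

### A.4 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* The lower bound follows from Theorem 3 and (1). For the upper bound, $\min\{1,V(\gamma)/n\}\le\Lambda_n/\gamma$ gives
$$
\mathcal I_n(V)\le\Lambda_n+\int_{\Lambda_n}^1\frac{\Lambda_n}\gamma\ln\frac{e\gamma}{\Lambda_n}\,d\gamma\le\Lambda_n\ln^2\frac e{\Lambda_n},
$$
where the right side is read as zero if $\Lambda_n=0$. Now apply (4). ∎

*Proof of Corollary 2.* Let $\mathcal N(t)$ be the covering number of $\mathcal F$ at radius $t$ in the empirical $L_2$ norm of $N$ samples. We use two published facts about classes bounded by one. Mendelson and Vershynin (2003) prove
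$$
\ln\mathcal N(t)\le C\operatorname{fat}(ct)\ln(2/t)\qquad(0<t<1).
$$
The truncated form of Dudley's bound (Srebro et al., 2010) gives, for $0<a<1$,
$$
\mathfrak R_N\le4a+\frac C{\sqrt N}\,\mathbb E\int_a^1\sqrt{\ln\mathcal N(t)}\,dt .
$$

Theorem 3 and $\varepsilon\ge1/n$ imply $\Lambda_n\le C_1\varepsilon$ for an absolute constant $C_1$. Hence $V(\gamma)\le C_1n\varepsilon/\gamma$ for $\gamma>C_1\varepsilon$. By (3), $\operatorname{fat}(\gamma)\le6C_1n\varepsilon/\gamma^2$ for $\gamma>2C_1\varepsilon$.

Take $a=C_2\varepsilon$ with a sufficiently large absolute constant $C_2$. If $a\ge1$, the claim follows from $\mathfrak R_N\le1$. Otherwise,
$$
\mathfrak R_N\le4a+C\sqrt{\frac{n\varepsilon}N}\int_a^1\frac{\sqrt{\ln(2/t)}}t\,dt,
$$
and the integral is at most $\ln^{3/2}(e/\varepsilon)$. ∎

### A.5 Calculations for Section 6

**Linear models.** On $[-1,1]$, both choices of $\varphi$ are decreasing, with slope between $-1$ and $-1/8$. Suppose $m$ samples are $\gamma$-shattered at some level, and write $w_i=y_ix_i$. Then there is a number $\rho$ such that, for every sign vector $\xi$, some $\|\theta\|\le1$ has $\xi_i(\langle\theta,w_i\rangle-\rho)\ge\gamma/2$ for all $i$. Summing over $i$ and averaging over $\xi$ gives
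$$
m\gamma/2\le\mathbb E\Big\|\sum_i\xi_iw_i\Big\|\le\sqrt m .
$$
Also $m\le d+1$, the VC dimension of halfspaces. Thus $\min\{V(\gamma),n\}\le4\min\{k,\gamma^{-2}\}$, and
$$
\mathcal I_n(V)\le\frac4{\sqrt k}\Big(h\Big(\frac kn\Big)+\int_1^\infty h\Big(\frac k{nx^2}\Big)dx\Big)\le C\frac{\sqrt k}n\ln\frac{en}k .
$$
Conversely, take $w_i=e_i$ for $i\le k$, and let the first $k$ coordinates of $\theta$ be $\pm1/\sqrt k$. This shows $V(1/(4\sqrt k))\ge k$, so $\Lambda_n\ge\sqrt k/(4n)$. Theorems 1 and 3 give (5).

**Polynomial profiles.** If $V(\gamma)\le B\gamma^{-p}$ with $p>1$, then
$$
\mathcal I_n(V)\le(B/n)^{1/p}\int_0^\infty h(x^{-p})\,dx,
$$
and the last integral is finite. If $V(\gamma)\ge b\gamma^{-p}$ for small $\gamma$, then $\Lambda_n\ge(b/n)^{1/p}\ge400/n$ for large $n$. Theorems 1 and 3 give $\Gamma\asymp n^{-1/p}$. The class $\mathcal B_p$ has $V(\gamma)=\lfloor(2\gamma)^{-p}\rfloor$.

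**The translated class.** A set is $\gamma$-shattered by $g+\mathcal B_p$ at level $r$ exactly when each of its points $i$ satisfies
$$
g(i)\le r\quad\text{and}\quad g(i)+\tfrac12i^{-1/p}\ge r+\gamma .
$$
In the block $2^j\le i<2^{j+1}$, the values $g(i)$ have spacing $2^{-j-1}$. So at most $2^{j(1-1/p)}+1$ points of the block qualify, and none does unless $2^j\le(2\gamma)^{-p}$. Summing over $j$ gives $V(\gamma)=O(\gamma^{-(p-1)})$.

For the reverse inequality, let $\gamma$ be small and take the largest $j$ with $2^{j+1}\le(4\gamma)^{-p}$. Every point of this block with $g(i)\le\gamma$ qualifies at level $r=\gamma$. There are at least $\gamma2^{j+1}=\Omega(\gamma^{-(p-1)})$ such points. Hence $V(\gamma)\asymp\gamma^{-(p-1)}$, which proves (6).

Finally, consider the average loss for this class. Let $P$ be uniform on $[2n]$, and let $f$ equal $g+\frac12(2n)^{-1/p}$ on the unseen points of $[2n]$ and $g$ elsewhere. At least $n$ points are unseen. By Chebyshev's inequality, with probability at least $3/4$,
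$$
Pf-P_nf\ge\tfrac14(2n)^{-1/p}-|Pg-P_ng|\ge\tfrac14(2n)^{-1/p}-n^{-1/2}.
$$
Since $p>2$, the average loss needs slack $\Omega(n^{-1/p})$. ∎
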